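Claude

*Autonomous unpublished manuscript*

Gene expression

# A short proof of a corrected bias inequality for the location based estimator

## ABSTRACT

**Motivation:** The location based estimator (LBE) of the proportion of true null hypotheses rests on a theorem of Dalmasso, Broët and Moreau. It asserts that certain convex transformations $\varphi$ of the $P$-values cannot increase the bias of the estimator built on their mean. The theorem is false as published, so it cannot be proved at its stated strength.

**Results:** Fix a positive non-increasing null density and a transformation with finite null mean that meets the published conditions. We show that the inequality holds for all the alternatives allowed in the original statement if and only if the null is uniform and $\varphi(0)\le 0$. The inequality is proved by integrating one pointwise bound, with no preliminary lemma. The same proof covers non-uniform nulls when $\varphi(0)\le0$ and the likelihood ratio is non-increasing. For a uniform null and a non-increasing alternative density, the argument also gives the bias ordering of the LBE family and, under independence, its variance bound.

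## 1 INTRODUCTION

Estimators of the false discovery rate (Benjamini and Hochberg, 1995) usually require an estimate of $\pi_0$, the probability that a tested null hypothesis is true. Several such estimates are normalized averages of transformed $P$-values. Storey and Tibshirani (2003) start from the indicator of an interval $(\lambda,1]$, and Pounds and Cheng (2006) use the identity. Meah and Döhler (2023) study bounded non-decreasing transformations with a view to plug-in error control.

Dalmasso *et al.* (2005) proposed unbounded convex transformations, in particular the powers of $-\ln(1-x)$, which define LBE. Their main theorem compares the resulting bias with the bias obtained from the identity. Their argument begins with a lemma on differences of expectations, approached by splitting an integral and bounding the pieces by a supremum and an infimum. Jensen's inequality is then used to pass from differences to ratios. We know of no later proof or correction of this theorem.

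Both the lemma and the theorem admit counterexamples. **We therefore prove a corrected theorem, not the published one.** We also show that the correction discards no pair of null density and transformation for which the published assertion is true, and that it retains LBE.

The device we use is classical. A function with one change of sign is integrated against two densities with monotone likelihood ratio, and the ratio is replaced by its value at the crossing point (Karlin and Rubin, 1956; Lehmann and Romano, 2005, Section 3.4). The change of sign comes from the familiar fact that a convex function with $\varphi(0)\le0$ is star-shaped; see Barlow *et al.* (1969) for inequalities involving such functions. Both steps are written out below. Our contribution is to apply them directly to this problem and to determine when the published assertion holds.

Section 2 recalls the model and the published statement. Section 3 gives the corrected theorem and its converse, and Section 4 treats the LBE family. Section 5 contains the counterexamples, and Section 6 compares our argument with other routes. The proofs are in the Appendix.

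## 2 GENERAL FRAMEWORK

Let $p_1,\dots,p_m$ be $P$-values, each distributed as a variable $P$ on $(0,1)$ with density

$$f=\pi_0f_0+(1-\pi_0)f_1 .$$

We write $E$, $E_0$ and $E_1$ for expectation under $f$, the null density $f_0$ and the alternative density $f_1$. A function $\varphi$ with $0<E_0[\varphi(P)]<\infty$ defines the estimator

$$\hat\pi_0=\frac{1}{m\,E_0[\varphi(P)]}\sum_{i=1}^m\varphi(p_i),$$

whose bias is

$$E(\hat\pi_0)-\pi_0=(1-\pi_0)\frac{E_1[\varphi(P)]}{E_0[\varphi(P)]}. \tag{1}$$

For $\pi_0<1$, this bias is at most that of the identity transformation exactly when

$$\frac{E_1[\varphi(P)]}{E_0[\varphi(P)]}\le\frac{E_1(P)}{E_0(P)}. \tag{2}$$

Dalmasso *et al.* (2005) assert (2) whenever $f_0$ and $f_1$ are non-increasing, $\lim_{x\to1}f_1(x)/f_0(x)\le1$, and $\varphi$ is a continuous function with the following properties, which we give in the form used in their Appendix 2:

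(i) $\varphi(x)\to+\infty$ as $x\to1$;

(ii) $\lim_{x\to0}\varphi(x)<+\infty$;

(iii) $\varphi$ is convex;

(iv) $\varphi[E_0(P)]\ge E_0(P)$.

In view of (i)–(iii), we regard $\varphi$ as a continuous real function on $[0,1)$. Two further assumptions are implicit in the statement. The estimator requires $E_0[\varphi(P)]<\infty$. The limit of $f_1/f_0$ requires $f_0>0$ near $1$, and hence on all of $(0,1)$.

A convex function on $[0,1)$ lies above a line and is thus bounded below. Its expectation under any density is therefore well defined in $(-\infty,+\infty]$.

## 3 A GENERAL CLASS OF TRANSFORMATIONS

Conditions (i)–(iv) remain true when a positive constant is added to $\varphi$. As the constant grows, the left side of (2) tends to $1$, whereas the right side is fixed and is typically below $1$. Some upper bound on $\varphi$ is therefore needed, and the appropriate one is $\varphi(0)\le0$.

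**Theorem 1.** *Let $f_0>0$ and $f_1$ be densities on $(0,1)$ whose ratio $r=f_1/f_0$ is non-increasing. Let $\varphi$ be continuous and convex on $[0,1)$, with $\varphi(0)\le0$ and $0<E_0[\varphi(P)]<\infty$. Then (2) holds.*

See Appendix A.1 for the proof. Conditions (i) and (iv) are not required. When the null is uniform, as it is in the model used for LBE, $r=f_1$. The hypothesis on the densities is then exactly the published one, because a non-increasing density on $(0,1)$ always has limit at most $1$ at $1$.

The next result shows that nothing more can be retained if all the published alternatives are allowed.

**Theorem 2.** *Let $f_0$ be a positive non-increasing density on $(0,1)$. Let $\varphi$ be continuous on $[0,1)$ and satisfy (i)–(iv), with $E_0[\varphi(P)]<\infty$. The following are equivalent:*

*(a) inequality (2) holds for every non-increasing density $f_1$ with $\lim_{x\to1}f_1(x)/f_0(x)\le1$;*

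*(b) $f_0$ is uniform and $\varphi(0)\le0$.*

This is proved in Appendix A.2.

## 4 THE LOCATION BASED ESTIMATOR

Put $L(x)=-\ln(1-x)$. Under a uniform null, $L(P)$ is a standard exponential variable, so $E_0[L(P)^n]=n!$. The LBE of order $n\ge1$ is

$$\hat\pi_{0,n}=\frac1{m\,n!}\sum_{i=1}^mL(p_i)^n .$$

The following properties were stated by Dalmasso *et al.* (2005), whose derivations depend on their lemma or a variant of it. Appendix A.3 obtains them from the argument of Theorem 1.

**Proposition.** *Suppose that $f_0$ is uniform and $f_1$ is non-increasing. For every integer $n\ge1$,*

$$\pi_0\le E(\hat\pi_{0,n+1})\le E(\hat\pi_{0,n})\le2E(P). \tag{3}$$

*If the $P$-values are also independent, then*

$$\operatorname{Var}(\hat\pi_{0,n})\le\frac1m\left[\binom{2n}{n}-1\right]. \tag{4}$$

## 5 EXAMPLES

Both examples satisfy all the published hypotheses and violate (2). They use the following values. Under the uniform density, $P$ and $L(P)$ have means $1/2$ and $1$. Under the density $2(1-x)$, their means are $1/3$ and $\int_0^1(-2u\ln u)\,du=1/2$.

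**A transformation with $\varphi(0)>0$.** Take $f_0=1$, $f_1(x)=2(1-x)$ and $\varphi=1+L/4$. The ratio $f_1/f_0$ tends to $0$ at $1$. Conditions (i)–(iii) are clear, and (iv) holds because $\varphi\ge1$. However,

$$\frac{E_1[\varphi(P)]}{E_0[\varphi(P)]}=\frac{9/8}{5/4}=\frac9{10}>\frac23=\frac{E_1(P)}{E_0(P)} .$$

The lemma of Dalmasso *et al.* asserts that $E_1[\varphi(P)]-E_0[\varphi(P)]\le E_1(P)-E_0(P)$. Here it would give $-1/8\le-1/6$, so it fails as well.

**A non-uniform null.** Take $\varphi=L$ and $f_0(x)=2(1-x)$, and let $f_1$ be uniform on $(0,9/10)$. The ratio $f_1/f_0$ vanishes near $1$, and (iv) holds because $L(x)\ge x$. We have $E_1(P)=9/20$ and $E_1[L(P)]=1-(\ln10)/9$, so

$$\frac{E_1[\varphi(P)]}{E_0[\varphi(P)]}=2-\frac{2\ln10}{9}>1.48>1.35=\frac{E_1(P)}{E_0(P)} .$$

Thus adding $\varphi(0)\le0$ alone does not repair the published statement.

## 6 DISCUSSION

The original argument compares $\varphi(x)$ with $x$, and must afterwards convert differences into ratios. We compare $\varphi(x)$ with the multiple $kx$ that has the same null mean. The two graphs then cross, and (2) follows from one integration. No lemma on differences, estimate of a supremum or infimum, or limiting argument enters the proof of Theorem 1.

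We do not claim Theorem 1 as a new inequality of probability theory, since it can also be deduced from classical results. For non-decreasing $\varphi$ with $\varphi(0)=0$, it expresses the fact that the likelihood ratio order implies the harmonic mean residual life order (Shaked and Shanthikumar, 2007, Chapters 1 and 2). That route passes through the hazard rate and mean residual life orders, and through a representation of convex functions as mixtures of the functions $(x-t)_+$.

A closer route applies Chebyshev's integral inequality (Hardy *et al.*, 1952) to $\varphi(x)/x$ and $r(x)$ under the density proportional to $xf_0(x)$. It uses the same monotonicity as our proof, together with a change of measure and the covariance inequality. Appendix A.1 needs neither of these two steps.

In practice, the bias and variance properties (3) and (4) of LBE stand under the assumptions of its original model. Anyone choosing another transformation from the published class should check that $\varphi(0)\le0$.

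## APPENDIX

### A.1 Proof of Theorem 1

Put $k=E_0[\varphi(P)]/E_0(P)$ and $h(x)=\varphi(x)-kx$. Then $E_0[h(P)]=0$, and (2) is equivalent to $E_1[h(P)]\le0$.

Being continuous with null mean zero, $h$ vanishes at some $c\in(0,1)$. Since $h$ is convex and $h(0)\le0$, we have $h(x)\le(x/y)\,h(y)$ for $0<x<y<1$. Taking $y=c$, and then $x=c$, shows that $h\le0$ on $(0,c)$ and $h\ge0$ on $(c,1)$. As $r\ge r(c)$ on the first interval and $r\le r(c)$ on the second, $hr\le r(c)\,h$ everywhere. Hence

$$E_1[h(P)]=E_0[h(P)\,r(P)]\le r(c)\,E_0[h(P)]=0. \tag{5}$$

∎

### A.2 Proof of Theorem 2

By (iii), (iv) and Jensen's inequality, $E_0[\varphi(P)]\ge E_0(P)>0$. Thus (b) implies (a), by Theorem 1 with $r=f_1$.

Assume (a), and define $h$ as in A.1. For $0<t<1$, the uniform density on $(0,t)$ is an allowed choice of $f_1$, so

$$\frac1t\int_0^th(x)\,dx\le0 .$$

Letting $t\to0$ gives $\varphi(0)=h(0)\le0$. Since $h$ is bounded below, letting $t\to1$ shows that $h$ is integrable on $(0,1)$ and that $\int_0^1h\le0$.

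As in A.1, $h$ has a zero $c\in(0,1)$, with $h\le0$ before it and $h\ge0$ after it. These signs are strict. Indeed, $h$ is positive near $1$ by (i) and has null mean zero, so $h(a)<0$ for some $a\in(0,c)$. Convexity on $[0,a]$ and on $[a,c]$ gives $h<0$ on $(0,c)$. For $x>c$, convexity on $[a,x]$ and $h(c)=0$ give $h(x)>0$.

Because $f_0$ is non-increasing, the function $h(x)[f_0(c)-f_0(x)]$ is non-negative. Its integral is

$$f_0(c)\int_0^1h(x)\,dx-E_0[h(P)]\le0,$$

so it vanishes almost everywhere. Since $h(x)\ne0$ for $x\in(0,1)\setminus\{c\}$, it follows that $f_0=f_0(c)$ almost everywhere. Hence $f_0$ is uniform. ∎

### A.3 Proof of the proposition

Here $r=f_1$. Step (5) does not use convexity. It applies to every $h$ that is bounded below, has null mean zero, and is non-positive before some $c\in(0,1)$ and non-negative after it. All moments of $L(P)$ under $f_1$ are finite, because $L$ is bounded on $(0,1/2]$ and $f_1$ is bounded on $[1/2,1)$.

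*Bias.* Take $h=L^n\,(L-n-1)$. Its null mean is $(n+1)!-(n+1)\,n!=0$, and it passes from negative to positive where $L=n+1$. By (5),

$$\frac{E_1[L(P)^{n+1}]}{(n+1)!}\le\frac{E_1[L(P)^n]}{n!}.$$

These ratios are non-negative, and Theorem 1 with $\varphi=L$ bounds the ratio of order $1$ by $2E_1(P)$. Substitution in (1) gives (3).

*Variance.* Put $Y=L^n/n!$ and $v=\binom{2n}{n}-1\ge1$. Under the null, $Y(P)$ has mean $1$ and variance $v$. Therefore

$$h=(Y-1)^2-v=(Y-1+\sqrt v)\,(Y-1-\sqrt v)$$

has null mean zero. The first factor is non-negative, and the second increases from a negative value to $+\infty$. By (5), $E_1[h(P)]\le0$, and so $E[h(P)]\le0$. Consequently

$$\operatorname{Var}[Y(P)]\le E[(Y(P)-1)^2]\le v .$$

Under independence, $\hat\pi_{0,n}$ is the average of $m$ independent copies of $Y(P)$, which gives (4). ∎
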